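\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Vo}{V_{\!\perp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Equivalence of Density Ridges by Gaussian Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the equivalence, due to \citet{S20}, between
  density ridges defined by a conditional covariance matrix and ridges
  defined by the Hessian of the log-density. The kernel is replaced by a
  Gaussian and the log-density by its quadratic Taylor polynomial. The
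  conditional distribution then becomes normal, and its principal axes can
  be read off. No formulae for local moments and no eigenvalue perturbation
  inequalities are needed. The printed statement requires four corrections,
  and we give a counterexample for each.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From Local Moments to Gaussian Replacement}

A point lies on a ridge of a density $f$ if it is a local maximum of $f$
along a suitable set of transversal directions. In \citet{E96}, \citet{OE11}
and \citet{GPVW14}, these directions are the eigenvectors that belong to the
smallest eigenvalues of a Hessian matrix.

\citet{S20} uses instead the directions of least variance of the
distribution obtained by weighting $f$ with a narrow kernel. The main
theoretical result of that paper, given in three parts as Theorems~1.6--1.8,
is that the two approaches agree for twice continuously differentiable
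densities with an eigengap. The proof takes expansions of the local moments
of order zero, one and two from \citet{SZD20}. These are combined into an
expansion of the covariance matrix, which reduces to the Hessian of $\log f$
for special values of the fourth moments of the kernel. Weyl's inequality
and the Davis--Kahan theorem then give the convergence of the eigenspaces.

For the Gaussian kernel there is a shortcut. By the identity of
\citet{HN71}, the covariance matrix at bandwidth $h$ equals
$h^2I+h^4D^2\log(K_h*f)$; see also \citet{DPS21}. This identity does not
extend to the other kernels admitted in \citet{S20}.

We start from the observation that the admitted kernels have the same
moments as the standard Gaussian up to order four. To the required accuracy,
the covariance matrix depends only on these moments and on the second order
Taylor polynomial of $f$. So we may take the kernel to be Gaussian and
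$\log f$ to be quadratic, and in that case there is nothing to compute.

Exchanging a distribution for a Gaussian with the same low moments is the
idea of \citet{L22}. Local log-quadratic approximation goes back to
Laplace's method. It is used for density estimation by \citet{L96}, and
\citet[Section~2.4]{SZD20} combine it with the Gaussian kernel to obtain
explicit estimators. Our contribution is to use the two replacements
together as a proof of the equivalence.

\citet{S20} treats the Hessian ridges of $f$ and of $\log f$ as the same
set. \citet{ZCY23} later showed that the second is contained in the first
and can be strictly smaller. We therefore keep the two apart.

\subsection{Ridge definitions}

Fix integers $1\le s<d$. A symmetric matrix $M\in\R^{d\times d}$ has
eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. Let $V(M)$ be any
orthogonal matrix with
\[
  V(M)^\top M\,V(M)=\diag\bigl(\lambda_1(M),\dots,\lambda_d(M)\bigr),
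\]
and let $\Vo(M)$ consist of its last $d-s$ columns. Their span does not
depend on the choice of $V(M)$ if $\lambda_s(M)>\lambda_{s+1}(M)$. For
$U,W\in\R^{d\times(d-s)}$ with orthonormal columns, put
$\dist(U,W):=\norm{UU^\top-WW^\top}_F$, with the Frobenius norm.

\paragraph{Density function.}
Throughout, $f$ is a probability density on $\R^d$ and $\ell:=\log f$. We
use the condition
\begin{itemize}
\item[(A1)] $f\in\mathcal C^2(\R^d)$, and
  $\lambda_s(D^2\ell(x))>\lambda_{s+1}(D^2\ell(x))$ whenever $f(x)>0$.
\end{itemize}

\paragraph{The kernel function.}
Let $K:\R^d\to[0,\infty)$ be bounded and $K_h(z):=h^{-d}K(z/h)$. The
conditions of \citet{S20} are
\begin{itemize}
\item[(K0)] $\int K(z)\,dz=1$;
\item[(K1)] $K$ is invariant under permutations and sign changes of the
  coordinates;
\item[(K2)] $\int zz^\top K(z)\,dz=I$;
\item[(K3)] $\int z_1^4K(z)\,dz=3$ and $\int z_1^2z_2^2K(z)\,dz=1$.
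\end{itemize}
By (K1), a monomial of degree at most four with an odd exponent has integral
zero. The other monomials $1$, $z_j^2$, $z_j^4$, $z_j^2z_k^2$ $(j\ne k)$
have integrals $1,1,3,1$. The same is true for the standard Gaussian density
$\varphi$, so
\begin{equation}\label{eq:match}
  \int P(z)K(z)\,dz=\int P(z)\varphi(z)\,dz
  \quad\text{for all polynomials $P$ of degree at most 4.}
\end{equation}
We also need control of the tails:
\begin{itemize}
\item[(T)] $f$ is bounded, or $\norm z^{d+4}K(z)\to0$ as $\norm z\to\infty$.
\end{itemize}
This is implicit in the original proof, because the expansions in
\citet{SZD20} are derived for a class of bounded densities. The second
alternative puts no restriction on $f$. It holds for Gaussian, compactly
supported and log-concave kernels.

\paragraph{Two density ridge definitions.}
A \emph{mode} is a local maximum. We call a mode of a function $\psi$ at $0$
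\emph{nondegenerate} if $\psi(z)\le\psi(0)-c\norm z^2$ for some $c>0$ and
all $z$ near $0$. Neither notion involves derivatives.

\begin{defi}\label{def:cov}
  For independent $X\sim f$ and $Z_h\sim K_h$, let
  $\Sigma_h(x):=\Var(X\mid X+Z_h=x)$. Suppose that for each $x\in\{f>0\}$
  there is a matrix $\Vo(x)$ with $d-s$ orthonormal columns such that
  $\dist(\Vo(\Sigma_h(x)),\Vo(x))\to0$ as $h\to0$. The \emph{covariance
  ridge} is
  \[
    R_s(f):=\bigl\{x\in\{f>0\}:\ z\mapsto f(x+\Vo(x)z)
    \text{ has a mode at }0\bigr\}.
  \]
  The points at which this mode is nondegenerate form the set
  $R_s^\circ(f)$.
\end{defi}

\begin{defi}\label{def:hess}
  For $g=f$ or $g=\ell$, the \emph{Hessian ridge} of $g$ is
  \[
    \tilde R_s(g):=\bigl\{x\in\{f>0\}:\ \Vo(D^2g(x))^\top Dg(x)=0,\
    \lambda_{s+1}(D^2g(x))<0\bigr\}.
  \]
\end{defi}

Requiring $f(x)>0$ removes nothing from $\tilde R_s(f)$, since $D^2f$ is
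positive semidefinite at the zeros of $f$.

\paragraph{Weighted distribution.}
By Bayes' formula and the symmetry of $K$, the conditional density of
$(X-x)/h$, given $X+Z_h=x$, is proportional to
\[
  z\mapsto K(z)f(x+hz).
\]
Its covariance matrix is $h^{-2}\Sigma_h(x)$. If we replace $K$ by $\varphi$
and $\ell$ by its quadratic Taylor polynomial at $x$, this function becomes
a multiple of
\begin{equation}\label{eq:normal}
  z\mapsto\exp\Bigl(hD\ell(x)^\top z
  -\tfrac12z^\top\bigl(I-h^2D^2\ell(x)\bigr)z\Bigr).
\end{equation}
For small $h$ this describes a normal distribution with covariance matrix
$(I-h^2D^2\ell(x))^{-1}$. The next lemma says that the replacement has a
negligible effect.

\begin{lem}[Gaussian replacement]\label{lem:replace}
  Let $f\in\mathcal C^2(\R^d)$ and $f(x)>0$. Under (K0--3) and (T),
  \[
    h^{-2}\Sigma_h(x)=\bigl(I-h^2D^2\ell(x)\bigr)^{-1}+o(h^2)
    \quad\text{as }h\to0.
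  \]
\end{lem}

\paragraph{Equivalence of the two ridge definitions.}
The following three theorems correspond, in this order, to Theorems~1.6--1.8
of \citet{S20}. The first identifies the limit in Definition~\ref{def:cov},
and the other two give one inclusion each.

\begin{thm}\label{thm:space}
  Under (A1), (K0--3) and (T), every $x\in\{f>0\}$ satisfies
  \[
    \dist\bigl(\Vo(\Sigma_h(x)),\Vo(D^2\ell(x))\bigr)\to0
    \quad\text{as }h\to0.
  \]
\end{thm}

\begin{thm}\label{thm:forward}
  Let $f\in\mathcal C^2(\R^d)$ and $x\in\tilde R_s(g)$, where $g=f$ or
  $g=\ell$. Then $z\mapsto f(x+\Vo(D^2g(x))z)$ is log-concave on a ball
  around $0$ and has a nondegenerate mode at $0$.
\end{thm}

\begin{thm}\label{thm:converse}
  Under (A1), (K0--3) and (T), every $x\in R_s(f)$ satisfies
  \[
    \Vo(D^2\ell(x))^\top D\ell(x)=0
    \quad\text{and}\quad\lambda_{s+1}(D^2\ell(x))\le0,
  \]
  with strict inequality if and only if $x\in R_s^\circ(f)$. Moreover,
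  $\Vo(D^2f(x))$ and $\Vo(D^2\ell(x))$ have the same span at every
  $x\in R_s(f)$.
\end{thm}

Together they give the equivalence
\begin{equation}\label{eq:main}
  \tilde R_s(\ell)=R_s^\circ(f)
  =R_s(f)\setminus\bigl\{x:\lambda_{s+1}(D^2\ell(x))=0\bigr\}.
\end{equation}
Complete proofs are in Appendices~\ref{app:aux} and~\ref{app:proofs}.

\section{Examples}

Read literally, the statements in \citet{S20} are false, and ours differ
from them in four respects.\footnote{We also read $h\to0$ for the misprint
$h\to\infty$ in Definition~1.3 of that paper.} We use the Hessian of $\ell$,
we distinguish nondegenerate modes, and we assume (K3) and (T). The original
proofs rely on all four points, and the paragraph before Theorem~1.6 there
names the first and the third. The examples below show that none of them can
be omitted. They play no part in our proofs. In all of them $d=2$ and $s=1$,
and in the first two $K=\varphi$.

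\subsection{Gaussian density}

Up to scaling, this density is Example~8 of \citet{ZCY23}. Let
$f(y)\propto\exp(-y_1^2/2-y_2^2)$ and $x=(0,1)^\top$. Then
\[
  D\ell(x)=(0,-2)^\top,\qquad D^2\ell(x)=\diag(-1,-2),\qquad
  D^2f(x)=f(x)\diag(-1,2).
\]
Hence $\Vo(D^2f(x))$ spans the first coordinate axis and
$x\in\tilde R_1(f)$. By Theorem~\ref{thm:space}, $\Vo(x)$ spans the second
axis, so $x\notin R_1(f)$. Thus $\ell$ cannot be replaced by $f$ in
Theorem~\ref{thm:space} or in \eqref{eq:main}. For the same reason, the last
assertion of the original Theorem~1.7 needs $x\in\tilde R_s(\ell)$.

\subsection{Flat mode}

Let $f(y)\propto\exp(y_1^2/2-y_1^4/12-y_1^2y_2^2-y_2^4)$, which is bounded
and integrable. The diagonal entries of $D^2\ell(y)$ differ by
$1+y_1^2+10y_2^2>0$. So $D^2\ell(y)$ is never a multiple of $I$, and (A1)
holds. We have $D^2\ell(0)=\diag(1,0)$, and $f(0,t)\propto e^{-t^4}$ has a
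strict global maximum at $t=0$. Therefore $0\in R_1(f)$. But
$\lambda_2(D^2\ell(0))=\lambda_2(D^2f(0))=0$, so the origin lies on neither
Hessian ridge.

\subsection{Uniform kernel}

Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^2$. Its density $K$ satisfies
(K0--2) but not (K3). Put
\[
  B:=-\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
  B':=-\begin{pmatrix}2/5&1\\1&4/5\end{pmatrix},\qquad
  f(y)\propto e^{y^\top By/2},\qquad Q:=Z^\top BZ/2.
\]
The variables $Z_1^2$, $Z_2^2$, $Z_1Z_2$ are uncorrelated with variances
$4/5$, $4/5$, $1$. Hence
\[
  h^{-2}\Sigma_h(0)=\frac{\Ex(ZZ^\top e^{h^2Q})}{\Ex(e^{h^2Q})}
  =I+h^2\Cov(ZZ^\top,Q)+O(h^4)=I+h^2B'+O(h^4).
\]
By Lemma~\ref{lem:matrix}, the direction of least variance tends to an
eigenvector of $B'$. A common eigenvector of $B$ and $B'$ would be an
eigenvector of $B'-B=\diag(3/5,6/5)$, and so would lie on a coordinate axis.
This is impossible for $B$. As $D^2\ell(0)=B$ and $D^2f(0)=f(0)B$,
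Theorem~\ref{thm:space} fails without (K3), whichever Hessian is used.

\subsection{Heavy tails}

Without (T), the matrix $\Sigma_h(x)$ need not exist. Let $\kappa$ be the
indicator of the union of the rings
$\{z:|\norm z-2^k|\le2^{-6k}\}$, $k\ge1$. Then
$\int\norm z^4\kappa(z)\,dz<\infty$. The functions $1$, $\norm z^2$,
$\norm z^4$ have an invertible Gram matrix on the unit disc $\mathbb D$. So
they have a linear combination $q$ for which $\kappa-q\one_{\mathbb D}$ is
orthogonal to all three. For small $\eta>0$, the function
\[
  K:=\varphi+\eta(\kappa-q\one_{\mathbb D})
\]
is bounded and satisfies $K\ge\eta\kappa\ge0$. It is rotationally symmetric
with the same radial moments of order $0,2,4$ as $\varphi$, so (K0--3) hold.

The function $\beta(y):=\max\{(\norm y^2-1)(4-\norm y^2),0\}^3$ is in
$\mathcal C^2(\R^2)$. Where it is positive, $\log\beta(y)=u(\norm y^2)$ with
$u''<0$, and the Hessian $2u'I+4u''yy^\top$ has distinct eigenvalues. Choose
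translated, dilated and normalized copies $\beta_m$ of $\beta$ as follows.
The density $\beta_0$ is supported in $\mathbb D$ with $\beta_0(0)>0$. For
$m\ge1$, the density $\beta_m$ is supported within distance $2^{-13m}$ of
$(2^m,0)$. The supports are disjoint and locally finite, so
$f:=\sum_{m\ge0}2^{-m-1}\beta_m$ satisfies (A1).

If $h=2^{-j}$, $m\ge j\ge1$ and $\beta_m(y)>0$, then $y/h$ lies in the ring
with $k=m+j$. Therefore
\[
  \int\norm y^2K(y/h)f(y)\,dy\ge\eta\sum_{m\ge j}2^{-m-1}(2^m-1)^2=\infty,
\]
and $\Sigma_h(0)$ is undefined for all these bandwidths.

\subsection{Discussion}

The proof uses Taylor's theorem, dominated convergence and the compactness
of the orthogonal group. It also accounts for the form of the result.
Condition (K3) is what allows $K$ to be exchanged for $\varphi$. The Hessian
of $\log f$ appears because exponents add in \eqref{eq:normal}, and the
gradient does not appear because it only shifts the mean.

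We do not recover the expansion in Lemma~1.5 of \citet{S20} for kernels
without (K3), which the equivalence does not need. Theorem~1.9 there, on the
projected weighted density, is a separate statement, and we have nothing to
add to its proof: if $D^2\log K\preceq-cI$ with $c>0$ and $D^2\ell$ is
bounded, then $K(z)f(x+hz)$ is log-concave for small $h$, and marginals of
log-concave densities are log-concave by \citet{P73}.

\begin{thebibliography}{99}

\bibitem[Dytso et~al.(2021)]{DPS21}
A.~Dytso, H.~V. Poor and S.~Shamai (Shitz).
A general derivative identity for the conditional mean estimator in Gaussian
noise and some applications. arXiv:2104.01883, 2021.

\bibitem[Eberly(1996)]{E96}
D.~Eberly. \emph{Ridges in Image and Data Analysis}. Kluwer, 1996.

\bibitem[Genovese et~al.(2014)]{GPVW14}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman.
Nonparametric ridge estimation. \emph{Ann. Statist.}, 42:1511--1545, 2014.

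\bibitem[Hatsell and Nolte(1971)]{HN71}
C.~Hatsell and L.~Nolte. Some geometric properties of the likelihood ratio.
\emph{IEEE Trans. Inform. Theory}, 17:616--618, 1971.

\bibitem[Lindeberg(1922)]{L22}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Loader(1996)]{L96}
C.~R. Loader. Local likelihood density estimation.
\emph{Ann. Statist.}, 24:1602--1618, 1996.

\bibitem[Ozertem and Erdogmus(2011)]{OE11}
U.~Ozertem and D.~Erdogmus. Locally defined principal curves and surfaces.
\emph{J. Mach. Learn. Res.}, 12:1249--1286, 2011.

\bibitem[Parzen(1962)]{P62}
E.~Parzen. On estimation of a probability density function and mode.
\emph{Ann. Math. Statist.}, 33:1065--1076, 1962.

\bibitem[Pr\'ekopa(1973)]{P73}
A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

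\bibitem[Str\"ahl(2020)]{S20}
C.~Str\"ahl. Log-concave ridge estimation. arXiv:2008.05191, 2020.

\bibitem[Str\"ahl et~al.(2020)]{SZD20}
C.~Str\"ahl, J.~F. Ziegel and L.~D\"umbgen. Local estimation of a
multivariate density and its derivatives. arXiv:1812.09322, version of 2020.

\bibitem[Zhai et~al.(2023)]{ZCY23}
Z.~Zhai, H.~Chen and Z.~Yao. Ridge estimation with nonlinear
transformations. arXiv:2306.05722, 2023.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

From matrix analysis we need only the following folklore fact.

\begin{lem}\label{lem:matrix}
  Let $A_h$ be symmetric matrices with $A_h\to A$ as $h\to0$, where
  $\lambda_s(A)>\lambda_{s+1}(A)$. Then $\dist(\Vo(A_h),\Vo(A))\to0$ for
  every choice of $V(A_h)$.
\end{lem}

\begin{proof}
  Every sequence $h\to0$ has a subsequence along which $V(A_h)$ converges to
  an orthogonal matrix $V$. Then $V^\top AV=\lim V(A_h)^\top A_hV(A_h)$ is
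  diagonal with nonincreasing entries, so $V$ is a valid choice of $V(A)$.
  By the eigengap, all choices give the same projection
  $\Vo(A)\Vo(A)^\top$.
\end{proof}

\section{Proofs}\label{app:proofs}

We fix $x$ with $f(x)>0$ and write $b:=D\ell(x)$ and $A:=D^2\ell(x)$.

\subsection{Weighted distribution}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
  The functions
  \[
    F(y):=f(x+y)\quad\text{and}\quad
    G(y):=f(x)\exp\bigl(b^\top y+y^\top Ay/2\bigr)
  \]
  have the same second order Taylor polynomial $p$ at $0$, because their
  logarithms agree to second order. We claim that
  \begin{equation}\label{eq:claim}
    \int w(z)\bigl[K(z)F(hz)-\varphi(z)G(hz)\bigr]\,dz=o(h^2)
  \end{equation}
  for every monomial $w$ of degree at most two. Write the bracket as
  \[
    (K-\varphi)(z)\,p(hz)\;+\;\varphi(z)\,(p-G)(hz)\;+\;K(z)\,(F-p)(hz).
  \]
  The first term contributes zero by \eqref{eq:match}. The second
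  contributes $O(h^3)$, since $|p-G|(y)\le C\norm y^3e^{C\norm y^2}$ for
  some constant $C$. For the third, Taylor's theorem gives
  $|F-p|(y)=\norm y^2r(y)$ with $r$ continuous and $r(0)=0$. So its
  contribution is at most $h^2$ times
  \begin{equation}\label{eq:rest}
    \int(1+\norm z^2)\norm z^2K(z)\,r(hz)\,dz.
  \end{equation}
  If $f$ is bounded, so is $r$, and \eqref{eq:rest} tends to $0$ by
  dominated convergence. Unbounded $f$ are treated below. This proves
  \eqref{eq:claim}.

  A nonnegative function with moments $m_0,m_1,m_2$ of order $0,1,2$ has,
  after normalization, the covariance matrix $m_2/m_0-m_1m_1^\top/m_0^2$.
  The moments of $\varphi(z)G(hz)$ converge to $f(x)\,(1,0,I)$, and near
  this point the covariance matrix is a Lipschitz function of the moments.
  By \eqref{eq:claim}, the covariance matrices of $K(z)F(hz)$ and
  $\varphi(z)G(hz)$ therefore differ by $o(h^2)$. The former is
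  $h^{-2}\Sigma_h(x)$, and the latter is $(I-h^2A)^{-1}$ by
  \eqref{eq:normal}.

  \emph{Unbounded densities.} We split off the tail as in
  \citet[Theorem~1A]{P62}. For a large constant $C$,
  \[
    r(y)\le\min\{r(y),C\}+F(y)\one\{\norm y>1\}.
  \]
  Dominated convergence applies to the first summand as before. For $h\le1$
  and $\norm z>1/h$ we have $(1+\norm z^2)\norm z^2\le2h^d\norm z^{d+4}$,
  and $\int h^dF(hz)\,dz=1$. So the second summand adds at most
  $2\sup_{\norm z>1/h}\norm z^{d+4}K(z)$ to \eqref{eq:rest}, which tends to
  $0$ by (T).
\end{proof}

\subsection{Ridges}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
  Since $(I-h^2A)^{-1}=I+h^2A+O(h^4)$, Lemma~\ref{lem:replace} gives
  \[
    A_h:=h^{-4}\Sigma_h(x)-h^{-2}I\to A.
  \]
  The matrices $A_h$ and $\Sigma_h(x)$ have the same eigenvectors in the
  same order. Now apply Lemma~\ref{lem:matrix}.
\end{proof}

As in \citet{S20}, the other two theorems come down to the second derivative
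test. For $g=f$ or $g=\ell$, let $W:=\Vo(D^2g(x))$ and
$\psi_g(z):=g(x+Wz)$. Then
\begin{equation}\label{eq:test}
  D\psi_g(0)=W^\top Dg(x),\qquad
  D^2\psi_g(0)=\diag\bigl(\lambda_{s+1}(D^2g(x)),\dots,
  \lambda_d(D^2g(x))\bigr).
\end{equation}
By Taylor's theorem, a mode of $\psi_g$ at $0$ forces $D\psi_g(0)=0$ and
$D^2\psi_g(0)\preceq0$. A nondegenerate mode is equivalent to $D\psi_g(0)=0$
and $D^2\psi_g(0)\prec0$. Both kinds of mode are preserved by $\log$ and
$\exp$, which are increasing and locally bi-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
  By \eqref{eq:test}, $D\psi_g(0)=0$ and $D^2\psi_g(0)\prec0$, which gives
  the nondegenerate mode. By continuity of $D^2\psi_g$, the function
  $\psi_g$ is concave on a ball around $0$. For $g=\ell$ this is the claimed
  log-concavity. For $g=f$, note that a positive concave function is
  log-concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
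  By Theorem~\ref{thm:space} we may take $\Vo(x)=\Vo(A)$, so $\psi_\ell$ has
  a mode at $0$. All but the last assertion now follow from
  \eqref{eq:test}. In particular $\Vo(A)^\top b=0$. Hence
  $D^2f(x)/f(x)=A+bb^\top$ acts like $A$ on the span of $\Vo(A)$. On the
  orthogonal complement its eigenvalues are at least
  $\lambda_s(A)>\lambda_{s+1}(A)$. This proves the last assertion; compare
  Lemma~2 of \citet{ZCY23}.
\end{proof}

\end{document}
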